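# EXTREMAL MARKOV CHAINS FOR THE LAWS OF LARGE NUMBERS AND THE ANNEALING ALGORITHM

Claude

*Autonomous unpublished manuscript*

Among all Markov chains with given bounds on their Dobrushin contraction coefficients, a two-state chain maximizes every convex function of a sum of centred observables with prescribed bounds. For chains whose invariant measures have summable variation, we determine exactly which sequences of coefficients guarantee the weak and the strong law of large numbers. For one sweep of the Gibbs sampler on $N\ge2$ sites, the best factor that can replace $N$ in the Geman–Geman contraction estimate, uniformly in the finite alphabet, is $\frac12N+\frac18\log N+O(1)$. For a fixed alphabet we characterize the monotone cooling schemes under which the two laws hold for all energy functions of given oscillation.

time-inhomogeneous Markov chains \* convex order \* law of large numbers \* simulated annealing

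## 1. Introduction

Throughout, $(E,\mathscr E)$ is a measurable space, $\|\mu-\nu\|:=\sup_A|\mu(A)-\nu(A)|$, and
$$c(Q):=\sup_{x,y}\|Q(x,\cdot)-Q(y,\cdot)\|$$
is Dobrushin's contraction coefficient of a kernel $Q$. Let $X_0,X_1,\dots$ be a Markov chain on $E$ with an arbitrary initial distribution, whose $n$th step is governed by a kernel $P_n$ with
$$c(P_n)\le c_n\le1.\tag{1.1}$$
In the limit theorems we also assume that the $P_n$ have invariant probability measures $\pi_n$ with
$$\sum_n\|\pi_{n+1}-\pi_n\|<\infty.\tag{1.2}$$
The distribution of $X_n$ then tends to $\pi_\infty:=\lim\pi_n$ in variation, provided that
$$\prod_{n\ge m}c_n=0\quad\text{for all }m\tag{1.3}$$
(Iosifescu and Theodorescu, 1969, p. 160). We say that the *weak* (*strong*) *law* holds if, for each bounded measurable $f$,
$$\frac1n\sum_{i=1}^nf(X_i)\to\int f\,d\pi_\infty$$
in probability (almost surely).

Gantert (1990) showed, by a two-state example due to Künsch, that (1.2) and (1.3) do not imply the weak law. For nondecreasing $c_n$, with $a_k:=2^k(1-c_{2^k})$, her sufficient conditions are $a_k\to\infty$ for the weak law and $\sum1/a_k<\infty$ for the strong law. For annealing on $N$ sites, with one-site oscillation $\Delta$ and cooling scheme $\gamma\log n$, she obtained the weak law for $\gamma<\gamma_0:=1/(N\Delta)$ and the strong law for $\gamma<\frac12\gamma_0$. We determine how far these conditions can be relaxed.

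Our main result, Theorem 1, shows that chains of Künsch's type are the worst possible ones at every finite time. Let $(Z_n)$ be the symmetric chain on $\{-1,1\}$ which changes sign at step $n$ with probability $\frac12(1-c_n)$. Under (1.1) alone,
$$\mathbf E\varphi\Big(\sum_{i=1}^nf_i(X_i)\Big)\le\mathbf E\varphi\Big(\sum_{i=1}^nw_iZ_i\Big)\tag{1.4}$$
for all convex $\varphi:\mathbb R\to\mathbb R$ and all measurable $f_i$ with $|f_i|\le w_i$ and $\mathbf Ef_i(X_i)=0$.

Now put
$$\tau_0:=0,\qquad\tau_n:=1+c_n\tau_{n-1}.$$
By Theorem 2, the weak law holds for all chains satisfying (1.1) and (1.2) if and only if
$$\tau_n/n\to0.\tag{1.5}$$
The strong law holds for all of them if and only if there is a set $D\subset\mathbb N$ of density one with
$$\sum_{n\in D}\frac1n\,e^{-\varepsilon n/\tau_n}<\infty\quad\text{for all }\varepsilon>0.\tag{1.6}$$
The sequence $(c_n)$ is arbitrary here. If it is nondecreasing, (1.6) means that $\sum e^{-\varepsilon a_k}<\infty$ for all $\varepsilon>0$.

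The constant $\gamma_0$ comes from the estimate $c(P_\beta)\le1-e^{-\beta N\Delta}$ for a sweep of the Gibbs sampler, which goes back to Geman and Geman (1984). Theorem 3 shows that $N\ge2$ can be replaced there by $\frac12N+\frac18\log N$. For an estimate valid on all finite alphabets, this is within 1 of the best value. For a fixed alphabet, Theorem 4 shows that the scheme $\gamma\log n$ gives either law for all energy functions of oscillation $\Delta$ precisely when
$$\gamma<1/(\lfloor N/2\rfloor\Delta).\tag{1.7}$$
The two laws separate only through a correction of order $\log\log\log n$.

The closest predecessor of Theorem 1 is the work of León and Perron (2004). They bound exponential moments of stationary reversible chains by means of a two-state chain, and they obtain a convex comparison for kernels of the special form $\lambda I+(1-\lambda)\pi$. Fan, Jiang and Sun (2021) extend the exponential bounds to non-reversible kernels with a common invariant measure. These bounds involve an $L^2$ norm, which may exceed $c(P_n)$ in the non-reversible case. Concentration inequalities in terms of contraction or uniform mixing coefficients are due to Marton (1996), Rio (2000), Kontorovich and Ramanan (2008) and Paulin (2015); they give Gaussian bounds rather than an extremal distribution.

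For the chain $(Z_n)$ itself, Engländer and Volkov (2018) give limit laws and sufficient conditions for the strong law. Lau and Yano (2026) prove laws of large numbers for general chains under assumptions that are uniform in time. For a given energy landscape, critical cooling constants are known from Hajek (1988), and Miclo (1995) proves a strong law for continuous-time annealing with logarithmic cooling slower than the critical rate. Their work makes the value in (1.7) the expected one, since $\lfloor N/2\rfloor\Delta$ is the largest possible energy barrier.

## 2. Some extremal properties of time-inhomogeneous Markov chains

We begin with the chain that provides all the lower bounds of this section.

**Example.** Let $Z_0$ be uniform on $\{-1,1\}$, and let the signs $Z_{n-1}Z_n$ be independent of each other and of $Z_0$, with means $c_n$. The $n$th kernel has contraction coefficient $c_n$ and preserves the uniform distribution, so (1.1) and (1.2) hold. Künsch's example corresponds to $c_n=1-2/n$ for $n\ge2$.

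For $i\le j$ put $c_{ij}:=c_{i+1}\cdots c_j$, so that $\tau_j=\sum_{i=1}^jc_{ij}$. Odd moments of $(Z_n)$ vanish, and for $i_1\le\dots\le i_{2m}$,
$$\mathbf E[Z_{i_1}\cdots Z_{i_{2m}}]=c_{i_1i_2}c_{i_3i_4}\cdots c_{i_{2m-1}i_{2m}}.$$
This is one term of Wick's formula for a centred Gaussian sequence with the same covariances, and the other terms are nonnegative (cf. Newman, 1975). Expanding the exponential therefore gives, for finite $J\subset\mathbb N$ and real $\lambda$,
$$\mathbf E\exp\Big(\lambda\sum_{i\in J}Z_i\Big)\le\exp\Big(\frac{\lambda^2}2\operatorname{Var}\sum_{i\in J}Z_i\Big)\le\exp\Big(\lambda^2\sum_{i\in J}\tau_i\Big).\tag{2.1}$$

We prove (1.4) in a form which also allows asymmetric two-state chains.

**Theorem 1.** *Assume (1.1). Let $Y_1,\dots,Y_n$ be a Markov chain on $\{0,1\}$ such that, for some constants $r_i\in[0,1-c_i]$,*
$$\mathbf P[Y_i=1\mid Y_{i-1}]=r_i+c_iY_{i-1}\qquad(2\le i\le n).$$
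*Let $f_i:E\to[0,1]$ be measurable with $\mathbf Ef_i(X_i)=\mathbf EY_i$, and let $w_i\ge0$. Then, for every convex $\varphi:\mathbb R\to\mathbb R$,*
$$\mathbf E\varphi\Big(\sum_{i=1}^nw_if_i(X_i)\Big)\le\mathbf E\varphi\Big(\sum_{i=1}^nw_iY_i\Big).$$

If all the means equal $p$, such a chain is obtained with $r_i=(1-c_i)p$. To deduce (1.4), take $Y_i=\frac12(1+Z_i)$ and apply the theorem to $\frac12(1+f_i/w_i)$, where $0/0:=0$.

**Proof.** We replace the summands one at a time by those of the two-state chain, and add a correction term which makes the interpolation monotone.

By mollification we may assume that $\varphi$ is continuously differentiable. Given $X$, let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with means $f_i(X_i)$. Take $Y$ independent of $(X,\xi)$, and put
$$A_i:=\sum_{j\le i}w_jY_j,\qquad T_i:=\sum_{j\ge i}w_j\xi_j,$$
with $A_0=T_{n+1}=0$. By Jensen's inequality it is enough to prove $\mathbf E\varphi(T_1)\le\mathbf E\varphi(A_n)$.

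Define $h_n(s,x):=\varphi'(s)$ and, going backwards,
$$g_i(s,x):=f_i(x)h_i(s+w_i,x)+(1-f_i(x))h_i(s,x),\qquad h_{i-1}(s,\cdot):=P_ig_i(s,\cdot).$$
Then $h_i(s,X_i)=\mathbf E[\varphi'(s+T_{i+1})\mid X_i]$. The functions $h_i(\cdot,x)$ are nondecreasing. They are also locally bounded and continuous, uniformly in $x$. Let
$$b_0:=0,\qquad b_i(s):=\operatorname{Cov}(1_{\{A_i>s\}},Y_i);$$
these functions have bounded support. Writing osc for the supremum minus the infimum over $E$, set
$$\Phi_i:=\mathbf E\varphi(A_i+T_{i+1})+\int b_i(s)\operatorname{osc}h_i(s,\cdot)\,ds.$$
Since $\Phi_0=\mathbf E\varphi(T_1)$ and $\Phi_n=\mathbf E\varphi(A_n)$, it remains to show that $\Phi_{i-1}\le\Phi_i$.

Fix $i$, and write $w:=w_i$, $p:=\mathbf EY_i$, $q:=1-p$ and
$$u(s):=\sup_xh_i(s,x),\qquad l(s):=\inf_xh_i(s,x).$$
Let $B_s:=\{s-w<A_{i-1}\le s\}$ and $\alpha_y(s):=\mathbf P[B_s,\ Y_i=y]$. We have
$$1_{\{A_i>s\}}=1_{\{A_{i-1}>s\}}+Y_i1_{B_s}=1_{\{A_{i-1}>s-w\}}-(1-Y_i)1_{B_s}.$$
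By the Markov property, $\operatorname{Cov}(1_{\{A_{i-1}>s\}},Y_i)=c_ib_{i-1}(s)$. Taking covariances with $Y_i$ thus yields the two identities
$$b_i(s)=c_ib_{i-1}(s)+q\alpha_1(s)=c_ib_{i-1}(s-w)+p\alpha_0(s).\tag{2.2}$$
In particular, all the $b_i$ are nonnegative.

Monotonicity in $s$ gives $l(s)\le g_i(s,\cdot)\le u(s+w)$. By (1.1), therefore,
$$\operatorname{osc}h_{i-1}(s,\cdot)\le c_i\,[u(s+w)-l(s)].$$
Shifting the variable of integration and using (2.2), we obtain
$$\begin{aligned}\int b_{i-1}\operatorname{osc}h_{i-1}\,ds&\le\int[c_ib_{i-1}(s-w)u(s)-c_ib_{i-1}(s)l(s)]\,ds\\&=\int b_i\operatorname{osc}h_i\,ds-\int(p\alpha_0u-q\alpha_1l)\,ds.\end{aligned}\tag{2.3}$$

Next, since $\mathbf Ef_i(X_i)=p$,
$$k_1(s):=\mathbf E[f_i(X_i)h_i(s,X_i)]\le pu(s),\qquad k_0(s):=\mathbf E[(1-f_i(X_i))h_i(s,X_i)]\ge ql(s).$$
For $\zeta\in\{0,1\}$ we have
$$\varphi(A_{i-1}+w\zeta+T_{i+1})-\varphi(A_{i-1}+T_{i+1})=\zeta\int1_{B_s}\,\varphi'(s+T_{i+1})\,ds.$$
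By the independence of $Y$ and $(X,\xi)$, the expectation of this expression is $\int(\alpha_0+\alpha_1)k_1\,ds$ for $\zeta=\xi_i$, and $\int\alpha_1(k_0+k_1)\,ds$ for $\zeta=Y_i$. Subtraction gives
$$\mathbf E\varphi(A_{i-1}+T_i)-\mathbf E\varphi(A_i+T_{i+1})=\int(\alpha_0k_1-\alpha_1k_0)\,ds\le\int(p\alpha_0u-q\alpha_1l)\,ds.\tag{2.4}$$
The sum of (2.3) and (2.4) is $\Phi_{i-1}\le\Phi_i$. □

**Remark.** Theorem 1 shows how badly the weak law can fail on the scale of Künsch's example. Assume (1.2), and let $c_n=1-\theta/n$ for large $n$, where $\theta>0$. Let $0\le f\le1$ and $p:=\int f\,d\pi_\infty\in(0,1)$. Then, for convex $\varphi$,
$$\limsup_n\mathbf E\varphi\Big(\frac1n\sum_{i=1}^nf(X_i)\Big)\le\mathbf E\varphi(B),\qquad B\sim\operatorname{Beta}(\theta p,\theta(1-p)),$$
and this bound is attained. Indeed, $\mathbf Ef(X_i)\to p$, so rescaling $f$ or $1-f$ gives functions $f_i:E\to[0,1]$ with $\mathbf Ef_i(X_i)=p$ and $\sup|f_i-f|\to0$. The comparison chain eventually jumps to 1 with probability $\theta p/n$ and to 0 with probability $\theta(1-p)/n$. Its averages converge in distribution to $B$ (Dietz and Sethuraman, 2007).

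We turn to the laws of large numbers.

**Theorem 2.** *Let $(c_n)$ be any sequence in $[0,1]$. For every chain satisfying (1.1) and (1.2), condition (1.5) implies the weak law and condition (1.6) implies the strong law. Conversely, the chain $(Z_n)$ violates the weak law if (1.5) fails, and it violates the strong law if (1.6) fails.*

**Proof.** The definition of $\tau_n$ gives, for $n\ge1$,
$$1\le\tau_n\le\tau_{n-1}+1\le n,\qquad\sum_{i=1}^n(1-c_i)\tau_{i-1}=n-\tau_n.\tag{2.5}$$
If (1.3) fails, then $\liminf\tau_n/n>0$, and both (1.5) and (1.6) fail. Under either condition, therefore, $\mathbf Ef(X_n)\to\int f\,d\pi_\infty$. So it suffices to study the averages of $\eta_i:=f(X_i)-\mathbf Ef(X_i)$ for $0\le f\le1$. By (1.4), (2.1) and Chernoff's bound,
$$\mathbf P\Big[\Big|\sum_{i\in J}\eta_i\Big|\ge r\Big]\le2\exp\Big(-\frac{r^2}{4\sum_{i\in J}\tau_i}\Big).\tag{2.6}$$
(Estimates of this order also follow from the methods of Rio, 2000.)

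*The weak law.* Under (1.5) we have $\sum_{i\le n}\tau_i=o(n^2)$, and (2.6) applies. Conversely, by (2.5),
$$\mathbf E\Big(\sum_{i=1}^nZ_i\Big)^2=\sum_{i=1}^n(2\tau_i-1)\ge\sum_{i=1}^n(\tau_i^2-\tau_{i-1}^2)=\tau_n^2.$$
By bounded convergence, the weak law for $(Z_n)$ forces (1.5).

*A reformulation of (1.6).* Let $I_k:=\{2^k,\dots,2^{k+1}-1\}$. For $0<\delta\le1$, let $t_k(\delta)$ be the $\lceil\delta2^k\rceil$th largest of the numbers $\tau_n$, $n\in I_k$. We claim that (1.6) is equivalent to
$$\sum_k\exp(-\varepsilon2^k/t_k(\delta))<\infty\quad\text{for all }\varepsilon,\delta\in(0,1].\tag{2.7}$$
If $D$ has density one and $k$ is large, at least $\delta2^{k-1}$ points of $D\cap I_k$ satisfy $\tau_n\ge t_k(\delta)$. They contribute at least $\frac14\delta\exp(-\varepsilon2^{k+1}/t_k(\delta))$ to the series in (1.6). Thus (1.6) implies (2.7).

Given (2.7), choose $k_1<k_2<\cdots$ with
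$$\sum_{k\ge k_m}\exp\Big(-\frac{2^k}{m\,t_k(1/m)}\Big)\le2^{-m}.$$
For $k_m\le k<k_{m+1}$, let $D\cap I_k$ consist of the $n$ with $\tau_n\le t_k(1/m)$. This omits fewer than $2^k/m$ points, so $D$ has density one. If $m\ge1/\varepsilon$, these blocks together contribute at most $2^{-m}$ to (1.6). The claim follows.

*Sufficiency of (2.7).* Fix $\delta=2^{-j}$. For $k\ge j$, cut $I_k$ into $2^j$ intervals $J$ of length $\delta2^k$, and let $J':=\{n\in J:\tau_n\le t_k(\delta)\}$. By (2.6),
$$\mathbf P\Big[\Big|\sum_{i\in J'}\eta_i\Big|\ge\delta|J|\Big]\le2\exp\Big(-\frac{\delta^32^k}{4t_k(\delta)}\Big).$$
Almost surely, only finitely many of these events occur. For large $k$, the sum of the $\eta_i$ over any initial segment of $I_k$ is then at most $3\delta2^k$ in modulus. Indeed, the complete sets $J'$, the omitted points and the last incomplete interval each contribute at most $\delta2^k$. Hence $\limsup n^{-1}|\sum_{i\le n}\eta_i|\le6\delta$ almost surely, and we let $\delta\to0$.

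*Necessity of (2.7).* Suppose that the series diverges for some $\varepsilon,\delta\in(0,1]$. Fix $k\ge1$, and put $K_k:=I_{k-1}\cup I_k$, $t:=t_k(\delta)$ and $L:=\lceil t/2\rceil\le t$.

If $n\in I_k$ and $\tau_n\ge t$, then (2.5) shows that the interval $\{n-L+1,\dots,n\}$ lies in $K_k$ and that $\tau_i>t/2$ on it. Choosing such intervals greedily from the right, we obtain at least $\delta2^k/L$ disjoint ones. Give each of them the weight
$$\omega(J):=\sum_{i:\ i-1,\,i\in J}(1-c_i).$$
By (2.5) the total weight is at most $2^{k+2}/t$, so the mean weight is at most $4/\delta$.

Let $\rho:=\varepsilon\delta/10$, and keep the $m:=\lceil\rho2^k/L\rceil$ lightest intervals. Their total length is at least $\rho2^k$, and their total weight is at most $4m/\delta$. Since $1-x/2\ge e^{-x}$ on $[0,1]$,
$$\mathbf P[Z_i=1\text{ for all }i\in J]\ge\tfrac12e^{-\omega(J)}.$$
By symmetry, the sum of the $Z_i$ over the rest of $K_k$ is nonnegative with probability at least $\frac12$.

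All these events are increasing, and the distribution of $(Z_i)_{i\in K_k}$ has log-supermodular weights proportional to $\prod(1+c_iz_{i-1}z_i)$. The events are therefore positively correlated (Fortuin, Kasteleyn and Ginibre, 1971). As $m\le1+2\rho2^k/t$, we get
$$\mathbf P\Big[\Big|\sum_{i\in K_k}Z_i\Big|\ge\rho2^k\Big]\ge2^{-m-1}e^{-4m/\delta}\ge\tfrac12e^{-5/\delta}\exp(-\varepsilon2^k/t).$$
The event on the left depends only on the sign changes inside $K_k$. These events are thus independent along the even $k$, and also along the odd $k$. By the Borel–Cantelli lemma, infinitely many of them occur almost surely, which excludes the strong law. □

**Corollary.** *Let $(c_n)$ be nondecreasing and $a_k:=2^k(1-c_{2^k})$. Then (1.5) is equivalent to $n(1-c_n)\to\infty$, and (1.6) is equivalent to $\sum_ke^{-\varepsilon a_k}<\infty$ for all $\varepsilon>0$.*

**Proof.** Let $k\ge1$, $n\in I_k$ and $m:=2^{k-1}$. Since $c^m\le1/(1+m(1-c))$ for $0\le c\le1$,
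$$\frac m{1+m(1-c_m)}\le\sum_{j=0}^{m-1}c_m^j\le\tau_n\le\frac1{1-c_n}.$$
Hence $\frac12a_{k+1}\le n(1-c_n)\le n/\tau_n\le4(1+a_{k-1})$, and both equivalences follow. □

In the monotone case, then, Gantert's condition for the weak law cannot be weakened. The strong law is guaranteed if $n(1-c_n)/\log\log n\to\infty$, but not if this ratio stays bounded.

## 3. Consequences for the annealing algorithm

Let $E=S^N$, where $N\ge2$ and $2\le|S|<\infty$. For an energy function $U:E\to\mathbb R$, let $\Delta$ be the largest change of $U$ caused by altering one coordinate. The kernel $P_\beta$ resamples the coordinates $1,\dots,N$ in turn from the conditional distributions of the Gibbs measure $\pi_\beta\propto e^{-\beta U}$.

For two starting points $x$ and $y$ we can write
$$P_\beta(x,z)=\prod_{i=1}^Np_i(z_i\mid z_{<i}),\qquad P_\beta(y,z)=\prod_{i=1}^Nq_i(z_i\mid z_{<i}).$$
Here $p_i(\cdot\mid z_{<i})\propto\exp(-\beta U(z_{<i},\cdot\,,x_{>i}))$, and $q_i$ is defined in the same way from $y$. As $p_N=q_N$,
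$$1-\|P_\beta(x,\cdot)-P_\beta(y,\cdot)\|=\sum_{z_1,\dots,z_{N-1}}\min\Big(\prod_{i<N}p_i,\ \prod_{i<N}q_i\Big).\tag{3.1}$$

Let $\kappa_N$ be the smallest number such that
$$c(P_\beta)\le1-e^{-\beta\kappa_N\Delta}\tag{3.2}$$
for all finite $S$, all $U$ and all $\beta>0$. The estimate used by Gantert says that $\kappa_N\le N$.

**Theorem 3.** *For every $N\ge2$,*
$$\tfrac12N+\tfrac18\log N-1\le\kappa_N\le\tfrac12N+\tfrac18\log N.$$

**Proof.** Both bounds use the following identities. For $s\in[0,1]$ and real $\delta$, let $s'$ take the value $s_1:=s(1+\delta)$ with probability $1-s$, and the value $s_2:=1-(1-s)(1+\delta)$ with probability $s$. Then, for every $\lambda$,
$$\begin{gathered}\mathbf Es'=s,\qquad\mathbf E[s'(1-s')]=s(1-s)(1-\delta^2),\\(1-s)s_1\lambda+s(1-s_2)(2-\lambda)=2s(1-s)(1+\delta).\end{gathered}\tag{3.3}$$

*Upper bound.* Put $a:=\beta\Delta$. For $b\ge0$ and $u,v>0$ define
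$$V_b(u,v):=\min_{0\le s\le1}u^sv^{1-s}e^{-2abs(1-s)},\qquad b':=\max_{|\delta|\le1}\,[1+\delta+b(1-\delta^2)].$$
We claim that, for $p=p_i(\cdot\mid z_{<i})$ and $q=q_i(\cdot\mid z_{<i})$,
$$\sum_{j\in S}V_b(up(j),vq(j))\ge V_{b'}(u,v).\tag{3.4}$$

The function $\log(p/q)$ has oscillation at most $2a$, and 0 lies between its extreme values. So there is $\lambda\in[0,2]$ with $p\ge e^{-a\lambda}q$ and $q\ge e^{-a(2-\lambda)}p$. Since $V_b$ is nondecreasing in each variable and homogeneous of degree one, the left side of (3.4) is at least each of the numbers
$$V_b(ue^{-a\lambda},v),\qquad V_b(u,ve^{-a(2-\lambda)}).$$
Let $s_1$ and $s_2$ be the corresponding minimizers. If $s_1=0$, the first number is $v\ge V_{b'}(u,v)$. Otherwise (3.3) applies with $\delta:=s_1-s_2$ and $s:=s_1/(1+\delta)$. The geometric mean of the two numbers, with weights $1-s$ and $s$, is then
$$u^sv^{1-s}\exp\big(-2as(1-s)[1+\delta+b(1-\delta^2)]\big)\ge V_{b'}(u,v).$$
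This proves (3.4).

Let $b_1:=0$ and $b_{m+1}:=b_m'$. Then $b_2=2$, and $b_{m+1}=b_m+1+1/(4b_m)$ for $m\ge2$. It follows that $m\le b_m\le m+\frac14\log m$ for $m\ge2$. Since $V_0(u,v)=\min(u,v)$, we can apply (3.4) to the sums over $z_{N-1},\dots,z_1$ in (3.1). This bounds (3.1) below by $V_{b_N}(1,1)=e^{-ab_N/2}$, as required.

*Lower bound: a tree.* Define $G_0(A,B):=\max(A,B)$ and
$$G_{j+1}(A,B):=\max_{0\le\lambda\le2}\min\{G_j(A+\lambda,B),\ G_j(A,B+2-\lambda)\}.$$
These functions are continuous and nondecreasing in each variable. The first entry of the minimum increases with $\lambda$ and the second decreases. The first is at most the second at $\lambda=0$, and at least the second at $\lambda=2$. Hence, for some $\lambda$, both are equal to $G_{j+1}(A,B)$.

Build a binary tree of depth $N-1$ as follows. The root has the label $(0,0)$. A vertex with label $(A,B)$ and $j+1$ levels below it is assigned such a $\lambda$. Its left child gets the label $(A+\lambda,B)$, and its right child gets $(A,B+2-\lambda)$. Every leaf then satisfies
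$$\max(A,B)=\kappa:=G_{N-1}(0,0).\tag{3.5}$$

To estimate $\kappa$, descend the tree at random, carrying a number $s$ which starts at $\frac12$. Number the steps $j=N,N-1,\dots,2$. At step $j$ put
$$\varepsilon_j:=1/(2j),\qquad\omega_j:=4s(1-s),\qquad\delta:=\varepsilon_j\omega_j.$$
With probability $1-s$, go left and replace $s$ by $s_1$. Otherwise go right and replace $s$ by $s_2$. Since $0\le\delta\le s(1-s)$, the new value lies in $[0,1]$.

By (3.3), step $j$ increases the expectation of $sA+(1-s)B$ by $\frac12\mathbf E[\omega_j+\varepsilon_j\omega_j^2]$. Also by (3.3),
$$d_j:=1-\mathbf E\omega_j\le\sum_{l=j+1}^N\varepsilon_l^2\le\tfrac12\varepsilon_j.$$
At a leaf, $sA+(1-s)B\le\kappa$. Using $\mathbf E\omega_j^2\ge1-2d_j$ and $\sum_jd_j\le\sum_j(j-2)\varepsilon_j^2$, we find
$$2\kappa\ge\sum_{j=2}^N[1-d_j+\varepsilon_j(1-2d_j)]\ge N-1+\sum_{j=2}^N(\varepsilon_j-j\varepsilon_j^2)=N-1+\sum_{j=2}^N\frac1{4j}.$$
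Thus $\kappa\ge\frac12N+\frac18\log N-1$.

*Lower bound: an energy function.* Fix $\beta$. Let $S:=\{*,\circ,1,\dots,K\}$, $x:=(*,\dots,*)$ and $y:=(\circ,\dots,\circ)$. At each inner vertex of the tree, split $\{1,\dots,K\}$ into a left and a right class, in such a way that the ratio of the left size to the right size tends to $e^{\beta(1-\lambda)}$ as $K\to\infty$. A word $z_{\le i}\in\{1,\dots,K\}^i$ with $1\le i<N$ then determines a path from the root. Put
$$\big(U(z_{\le i},x_{>i}),\ U(z_{\le i},y_{>i})\big):=\begin{cases}(1,0)&\text{if the last step goes left,}\\(0,1)&\text{if it goes right.}\end{cases}$$
All these configurations are distinct. Put $U:=0$ elsewhere. Then $\Delta=1$.

As $K\to\infty$, the probability that a sweep draws $*$ or $\circ$ tends to 0. At a vertex with parameter $\lambda$, the odds of a left step for the sweep from $x$ tend to $e^{-\beta\lambda}$. The odds of a right step for the sweep from $y$ tend to $e^{-\beta(2-\lambda)}$. The limiting probabilities of a leaf with label $(A,B)$ are therefore at most $e^{-\beta A}$ and $e^{-\beta B}$, respectively. There are $2^{N-1}$ leaves, so (3.5) gives
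$$1-c(P_\beta)\le2^Ne^{-\beta\kappa}$$
for large $K$. Comparing this with (3.2) and letting $\beta\to\infty$, we obtain $\kappa_N\ge\kappa$. □

The alphabet in this construction grows with $\beta$. For a fixed alphabet the logarithmic term disappears at the price of a constant factor:
$$c(P_\beta)\le1-|S|^{1-N}e^{-\beta\Gamma},\qquad\Gamma:=\lfloor N/2\rfloor\Delta.\tag{3.6}$$
To see this, choose $z_1,\dots,z_{N-1}$ successively, letting $z_i$ maximize $p_i$ for odd $i$ and $q_i$ for even $i$. Every factor in (3.1) is at least $e^{-\beta\Delta}/|S|$, and a maximized factor is at least $1/|S|$. Each of the two products has at most $\lfloor N/2\rfloor$ factors that were not maximized, which proves (3.6).

The annealing algorithm is the chain with kernels $P_{\beta(n)}$, where $\beta(n)$ is nondecreasing and tends to infinity. Each $\pi_\beta(x)$ is eventually monotone in $\beta$, so (1.2) holds, and $\pi_\infty$ is uniform on the global minima of $U$.

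**Theorem 4.** *Fix $N\ge2$, a finite $S$ with $|S|\ge2$, a number $\Delta>0$ and a nondecreasing cooling scheme $\beta(n)\to\infty$. Put $\Gamma:=\lfloor N/2\rfloor\Delta$. The weak law holds for all initial distributions and all energy functions with oscillation $\Delta$ if and only if*
$$ne^{-\Gamma\beta(n)}\to\infty.\tag{3.7}$$
*The strong law holds for all of them if and only if*
$$\sum_k\exp\big(-\varepsilon2^ke^{-\Gamma\beta(2^k)}\big)<\infty\quad\text{for all }\varepsilon>0.\tag{3.8}$$

**Proof.** Sufficiency follows from (3.6), Theorem 2 and the Corollary.

For necessity, split $S$ into nonempty sets $S_0$ and $S_1$. Let $|x|$ be the number of coordinates of $x$ in $S_1$, and take
$$U(x):=\Delta\min(|x|,N-|x|).$$
Put $H:=\lfloor N/2\rfloor$ and $W:=\{x:|x|<H\}$. Then $\pi_\infty(W)=\pi_\infty\{|x|=0\}\in(0,1)$. We claim that there is $C=C(N,S)$ such that, for large $n$, all $m\ge1$ and $|x|=0$,
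$$\mathbf P[X_{n+1},\dots,X_{n+m}\in W\mid X_n=x]\ge\exp(-Cme^{-\Gamma\beta(n)}).\tag{3.9}$$

As long as the current configuration is in $W$, a single-site update after time $n$ draws from $S_1$ with probability at most $\rho:=|S|e^{-\Delta\beta(n)}$. Generate the $Nm$ updates from independent uniform variables, drawing from $S_1$ when the variable is below the relevant probability. Mark an update if its variable is below $\rho$.

Suppose that no window of $N$ consecutive updates contains $H$ or more marks. By induction, every current value in $S_1$ then comes from a marked update among the last $N$, and the configuration stays in $W$. There are at most $Nm$ windows. Each contains $H$ or more marks with probability at most $2^N\rho^H$, which is at most $\frac12$ for large $n$. Decreasing events of independent marks are positively correlated, so the left side of (3.9) is at least
$$(1-2^N\rho^H)^{Nm}\ge\exp(-2^{N+1}Nm\rho^H).$$
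This proves the claim.

Let $R_n$ be the first time $j\ge n$ with $|X_j|=0$. If the weak law holds, then $\mathbf P[R_n\le3n/2]\to1$. By (3.9) and the strong Markov property,
$$\mathbf P[X_j\in W\text{ for }2n<j\le3n]\ge\mathbf P[R_n\le3n/2]\exp(-2Cne^{-\Gamma\beta(n)}).$$
Since $\pi_\infty(W)<1$, the weak law makes the left side tend to 0. This gives (3.7).

Now suppose that the strong law holds, and fix $0<\delta\le\frac12$. Let $\sigma_k:=\min(R_{2^k},3\cdot2^{k-1})$, and let $B_k$ be the event that $X_j\in W$ for $\sigma_k<j\le\sigma_k+\delta2^k$. In the natural filtration, $B_k\in\mathscr F_{\sigma_{k+1}}$. By the strong law, almost surely $|X_{\sigma_k}|=0$ for all large $k$, and only finitely many $B_k$ occur. By (3.9), almost surely for all large $k$,
$$\mathbf P[B_k\mid\mathscr F_{\sigma_k}]\ge\exp\big(-C\delta2^ke^{-\Gamma\beta(2^k)}\big).$$
Lévy's conditional Borel–Cantelli lemma shows that the right side is summable. As $\delta$ can be arbitrarily small, (3.8) follows. □

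For $\beta(n)=\gamma\log n$ with $\gamma>0$, both conditions reduce to $\gamma<1/\Gamma$. Since $1/\Gamma\ge2\gamma_0$, Gantert's constants improve by a factor of at least two for the weak law and at least four for the strong law. At $\gamma=1/\Gamma$ both laws fail for the energy function above, so the exponent in (3.6) is also optimal. Finally, if
$$\beta(n)=\Gamma^{-1}(\log n-\alpha\log\log\log n)$$
for large $n$, then the weak law is guaranteed precisely for $\alpha>0$, and the strong law precisely for $\alpha>1$.

A problem related to Theorem 3 arises in differential privacy. Dong, Durfee and Rogers (2020) give a recursion for the optimal composition of steps whose log-likelihood ratios have bounded oscillation, and they show that adaptive choices can be strictly worse than fixed ones. The tree in the proof of Theorem 3 uses the same kind of adaptivity.

## References

Z. Dietz and S. Sethuraman, Occupation laws for some time-nonhomogeneous Markov chains, Electron. J. Probab. 12 (2007) 661–683.

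J. Dong, D. Durfee and R. Rogers, Optimal differential privacy composition for exponential mechanisms, in: Proc. 37th Internat. Conf. on Machine Learning (2020).

J. Engländer and S. Volkov, Turning a coin over instead of tossing it, J. Theoret. Probab. 31 (2018) 1097–1118.

J. Fan, B. Jiang and Q. Sun, Hoeffding's inequality for general Markov chains and its applications to statistical learning, J. Mach. Learn. Res. 22 (2021), no. 139.

C.M. Fortuin, P.W. Kasteleyn and J. Ginibre, Correlation inequalities on some partially ordered sets, Comm. Math. Phys. 22 (1971) 89–103.

N. Gantert, Laws of large numbers for the annealing algorithm, Stochastic Process. Appl. 35 (1990) 309–313.

S. Geman and D. Geman, Stochastic relaxation, Gibbs distributions and the Bayesian restoration of images, IEEE Trans. Pattern Anal. Machine Intelligence 6 (1984) 721–741.

B. Hajek, Cooling schedules for optimal annealing, Math. Oper. Res. 13 (1988) 311–329.

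M. Iosifescu and R. Theodorescu, Random Processes and Learning (Springer, Berlin, 1969).

L. Kontorovich and K. Ramanan, Concentration inequalities for dependent random variables via the martingale method, Ann. Probab. 36 (2008) 2126–2158.

A. Lau and K. Yano, The law of large numbers for time-inhomogeneous Markov chains under general conditions, arXiv:2603.17422 (2026).

C.A. León and F. Perron, Optimal Hoeffding bounds for discrete reversible Markov chains, Ann. Appl. Probab. 14 (2004) 958–970.

K. Marton, Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration, Ann. Probab. 24 (1996) 857–866.

L. Miclo, Remarques sur l'ergodicité des algorithmes de recuit simulé sur un graphe, Stochastic Process. Appl. 58 (1995) 329–360.

C.M. Newman, Gaussian correlation inequalities for ferromagnets, Z. Wahrsch. Verw. Gebiete 33 (1975) 75–93.

D. Paulin, Concentration inequalities for Markov chains by Marton couplings and spectral methods, Electron. J. Probab. 20 (2015), no. 79.

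E. Rio, Théorie asymptotique des processus aléatoires faiblement dépendants (Springer, Berlin, 2000).
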